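# Anomaly Detection in High Dimension with Score Functions for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that multivariate p-values can be estimated without the curse of dimensionality. For every log-concave nominal density on $\mathbb R^d$, polynomially many samples determine the log-density, up to an additive constant, to within $\epsilon\sqrt d$. No smoothness is assumed. The resulting score is consistent for the p-value whenever the log-density has variance of order $d$, and it is computable in polynomial time under strong log-concavity. For well-conditioned densities we then find the sample complexity of three tasks, up to constants in the exponent. Accurate p-values take $d^{\Theta(1/\epsilon)}$ samples, minimum volume sets take $d^{\Theta(d^{1/4})}$, and nearly most powerful tests take $d^{\Theta(\sqrt d)}$. All three are attained in time polynomial in the sample size.

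## 1 Introduction

An anomaly detector receives samples from an unknown nominal density $f$ and must decide whether a new point $\eta$ has the same source. Zhao and Saligrama [1] proposed thresholding an estimate of the p-value $p(\eta)=\mathbb P(f(X)\le f(\eta))$, obtained by ranking nearest neighbor distances. They proved consistency in fixed dimension. They also argued that p-values should be easier to obtain in high dimension than level sets, while still giving optimal detection.

We examine both parts of this argument for log-concave data. The first holds in a strong form. The second fails in high dimension: optimal detection needs super-polynomially more data than accurate p-values do.

Minimum volume (MV) sets and density level sets have a large literature [2–6]. Its nonparametric rates have the form $n^{-O(1/d)}$, which is informative only when $n$ is exponential in $d$. Log-concavity does not remove this barrier for density estimation [7, 8]. The polynomial-time algorithms of Gao, Shan, Srinivas and Vijayaraghavan [9] allow arbitrary distributions, but compete with balls and ellipsoids rather than the true MV set. Bizeul and Klartag [10] obtain subexponential bounds for a supervised problem, Lipschitz regression under log-concave measures. Score matching [11] has finite-sample guarantees for polynomial exponential families [12], and diffusion models with polynomial regression learn Gaussian mixtures [13]. We know of no earlier subexponential guarantee for our tasks over the classes studied here.

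The main results are as follows.

1. The p-value of any log-concave density with non-degenerate varentropy can be learned from polynomially many samples (Theorem 1).
2. Under strong log-concavity this takes polynomial time, even for discontinuous densities (Theorem 1).
3. For well-conditioned densities, MV sets and nearly most powerful tests can be learned in subexponential time (Theorem 2).
4. For that class, matching lower bounds hold for all algorithms and separate the three tasks (Theorem 2).

Two recent ingredients are not ours. Theorem 1 uses the Kannan–Lovász–Simonovits (KLS) theorem, proved in 2026 by Song and Zhang and in [14, 15]. Lemma 7 rests on the tensor curvature estimate and norm recursion of Balasubramanian and Kasiviswanathan [15]. An approximation theorem of the same kind has been announced by Bizeul and Klartag (see [16]). We include a proof because we need a version for derivatives.

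## 2 Anomaly Detection Algorithm: Score Functions Based on Denoising

Split the nominal data into fitting points $x_1,\dots,x_n$ and calibration points $x'_1,\dots,x'_n$. The fitting points produce a statistic $W$, and the score is its rank:
$$\hat p(\eta)=\frac{1+\#\{i:W(x_i')\ge W(\eta)\}}{n+1}.\tag{1}$$
By exchangeability, declaring an anomaly when $\hat p(\eta)\le\alpha$ has false alarm probability at most $\alpha$ for every nominal law, as in conformal prediction [5].

We use three statistics. Below, $G,G_i,g_j$ are independent standard Gaussian vectors, and $\mathcal P_k$ denotes the polynomials of degree at most $k$.

**Polynomial statistic.** For a noise level $s\ge0$, let $\hat P_s\in\mathcal P_k$ minimize Hyvärinen's criterion [11]
$$\sum_i\Big(\tfrac12|\nabla P|^2-\Delta P\Big)(x_i+\sqrt s\,G_i).$$
Take $\hat P_s=0$ if there is no minimizer. Put $W(x)=\mathbb E_G\hat P_s(x+\sqrt sG)$.

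**Net statistic.** Let $\mathcal L$ be the set of log-concave laws with mean of norm at most $1$ and covariance between $I/2$ and $2I$. Fix a finite set $\mathcal N\subset\mathcal L$, given by Lemma 6. For $\nu\in\mathcal N$ put
$$V^\nu_s=-\log(\nu*N(0,sI)),\qquad D^\nu(z)=z-s\nabla V_s^\nu(z).$$
Estimate the mean of $|x_i-D^\nu(x_i+\sqrt sG_i)|^2$ by median of means, and let $\hat\nu$ minimize the estimate. Put $W(x)=\mathbb E_GV_s^{\hat\nu}(x+\sqrt sG)$.

**Likelihood statistic.** Let $h=k^{-2}$ and $m=k^4$. Let $\hat b_j(z)$ be the projection of $\nabla\hat P_{jh}(z)$ onto the centered ball of radius $dk^2$. Draw $g_1,\dots,g_m$ once, and write $z_j=x+\sqrt h(g_1+\dots+g_j)$. With $\varphi$ the $N(x_1,k^2I)$ density, define
$$\ell(x)=\varphi(z_m)\exp\sum_{j=1}^m\Big(\sqrt h\,\langle g_j,\hat b_j(z_j)\rangle-\tfrac h2|\hat b_j(z_j)|^2\Big).\tag{2}$$
This is the importance weight of a diffusion model [17]. Put $W=-\log\ell$, or $W=\log(f_1/\ell)$ when an anomaly density $f_1$ is given.

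The detector has three steps.

**(1) Inputs:** the level $\alpha$ and the parameters of the statistic.

**(2) Score computation:** fit $W$ and evaluate (1).

**(3) Decision:** declare an anomaly if $\hat p(\eta)\le\alpha$.

**Computational complexity.** The polynomial statistic solves one linear system of size at most $(d+1)^k$, and the likelihood statistic solves $k^4$ of them. Both take $\mathrm{poly}(n,d^k)$ arithmetic operations. The net statistic is not computationally efficient.

## 3 Theory: Consistency and Optimality

Let $f=e^{-V}$ be log-concave on $\mathbb R^d$, $d\ge2$, and let $X\sim f$. We write $\mathrm{sd}$ for standard deviation.

**Definition 1.** The p-value is $p(\eta)=\mathbb P(V(X)\ge V(\eta))$. The error of a score is $\mathbb E|\hat p(\eta)-p(\eta)|$, averaged over the data and an independent $\eta\sim f$. The varentropy is $\sigma^2=\mathrm{Var}\,V(X)$.

One always has $\sigma^2\le d$ [18]. If $f\propto\exp(-\|x\|^q)$ for an arbitrary norm and $q\ge1$, then $\sigma^2=d/q$.

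**Theorem 1.** *There is a universal $C$ such that the following holds for $0<\epsilon<1/2$ and every log-concave $f$. From $n\ge d^{(1/\epsilon)^C}$ samples, the net statistic on whitened data satisfies*
$$\mathrm{sd}\big(W(X)-V(X)\big)\le\epsilon\sqrt d$$
*with probability at least $1-\epsilon$. Its score has error at most $C(1+\epsilon\sqrt d)/\sigma$.*

*Suppose also that $V(x)-\frac\kappa2x^{\top}\Sigma^{-1}x$ is convex, where $\Sigma=\mathrm{Cov}X$ and $\kappa>0$. Then the polynomial statistic achieves the same with $d^{C/(\kappa\epsilon^7)}$ samples and operations.*

For sharp rates we consider the class $\mathcal F_\beta$ of densities with $\nabla V$ Lipschitz and $I\preceq\nabla^2V\preceq\beta I$.

**Definition 2.** Let $n_{\rm pv},n_{\rm vol},n_{\rm pow}$ be the least sample sizes at which the following are possible for all $f\in\mathcal F_\beta$.

- $n_{\rm pv}$: a score with error at most $\epsilon$.
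- $n_{\rm vol}$: a set that, with probability $0.9$, has nominal mass at least $1-\alpha-\epsilon$ and volume at most that of the MV set of mass $1-\alpha$.
- $n_{\rm pow}$: for each given density $f_1$, a test with false alarm probability at most $\alpha$ and power against $f_1$ within $\epsilon$ of that of the Neyman–Pearson test that knows $f$. Both probabilities average over the data.

**Theorem 2.** *Fix $\beta>1$ and $\alpha\in(0,1)$, and let $d$ be large.*

*(a) For $C_\beta/\sqrt d\le\epsilon\le c_\beta$, we have $\log n_{\rm pv}\asymp\epsilon^{-1}\log d$.*

*(b) For fixed $\epsilon\in(0,1-\alpha)$, we have $\log n_{\rm vol}\asymp d^{1/4}\log d$.*

*(c) For fixed $\epsilon\in(0,1-\alpha)$, we have $\log n_{\rm pow}\asymp d^{1/2}\log d$.*

*The constants depend only on the fixed parameters. The upper bounds are attained in time polynomial in the sample size.*

The proofs have three parts.

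- Lemmas 3–6 prove the first part of Theorem 1. The key point is that a little noise changes $V$ by a constant plus a fluctuation much smaller than $\sqrt d$.
- Lemmas 7–9 analyze the efficient statistics.
- Section 4 proves the lower bounds.

Let $f_s=e^{-V_s}$ be the density of $Z_s=X+\sqrt sG$. Put $b_s=\nabla V_s$ and $J(s)=\mathbb E|b_s(Z_s)|^2$. Tensor norms are Hilbert–Schmidt, and $\|\cdot\|$ is the $L^2$ norm. We use the following known facts.

**(F1)** We have $0\prec\nabla^2V_s\preceq I/s$ and $\mathbb E[G\mid Z_s]=\sqrt s\,b_s(Z_s)$. The entropy $H(f_s)$ has derivative $J(s)/2$, and $J$ is nonincreasing. If $V-\kappa|x|^2/2$ is convex, then $f$ has Poincaré constant at most $1/\kappa$ and $\nabla^2V_s\succeq\kappa I/(1+\kappa s)$.

**(F2)** (KLS [14, 15].) Every log-concave law satisfies $\mathrm{Var}\,u\le C\|\mathrm{Cov}\|_{\rm op}\,\mathbb E|\nabla u|^2$ with a universal $C$.

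**(F3)** (Bourgain; see [10, Proposition 2.3].) Under any log-concave law, $\|q\|_{L^4}\le C^k\|q\|$ for $q\in\mathcal P_k$.

### 3.1 Arbitrary log-concave densities

**Lemma 3 (ranks).** *For all $v$ and $t\ge0$, $\mathbb P(|V(X)-v|\le t)\le C(1+t)/\sigma$. For a fixed $W$, the score (1) has error at most*
$$C\,\frac{1+\mathrm{sd}(W(X)-V(X))}{\sigma}+\frac2{\sqrt n}.$$

*Proof.* Let $E$ be an independent standard exponential variable. Then $V(X)+E$ has density $e^{-v}\mathrm{vol}\{V\le v\}$, which is log-concave by the Brunn–Minkowski inequality. Its variance exceeds $\sigma^2$, so this density is at most $1/\sigma$. Restricting to $E\le1$ gives the first claim.

Let $e$ be $W-V$ minus its mean, and let $X'$ be an independent copy of $X$. The events $W(X')\ge W(X)$ and $V(X')\ge V(X)$ can differ only if
$$|V(X)-V(X')|\le2\max(|e(X)|,|e(X')|).$$
By symmetry and the first claim, this has probability at most $C(1+\mathbb E|e|)/\sigma$. Replacing the population rank by (1) costs at most $2/\sqrt n$. ∎

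**Lemma 4 (large noise).** *Let $f$ be isotropic, $t\ge1$, and $D_t(z)=\mathbb E[X\mid Z_t=z]$. Then*
$$\mathbb E|D_t(Z_t)|^2\le Cd/t,\qquad \mathbb E|\sqrt t\,D_t(Z_t)-G|^2\le Cd/t.$$

*Proof.* Let $\psi(z)$ be the $i$-th coordinate of $D_t(z)-z/(1+t)$. Both claims follow once we show $\|\psi\|\le C/t$.

The variable $\psi=\psi(Z_t)$ is orthogonal to affine functions of $Z_t$, so $\|\psi\|^2=\mathbb E[X_i\psi]$. Put $F(x)=\mathbb E\psi(x+\sqrt tG)$. Gaussian integration by parts gives
$$\nabla^2F(x)=t^{-1}\mathbb E[\psi(x+\sqrt tG)(GG^\top-I)].$$
Bessel's inequality then gives $\|\nabla^2F(X)\|\le\sqrt2\|\psi\|/t$. Since $\mathbb E[Z_t\psi]=0$, we also have
$$\mathbb E\nabla F(X)=t^{-1/2}\mathbb E[G\psi]=-t^{-1}\mathbb E[X\psi].$$
The function $u(x)=F(x)-\langle\mathbb E\nabla F,x\rangle$ and its gradient both have mean zero. Applying (F2) twice gives $\|u\|\le C\|\psi\|/t$. By isotropy,
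$$\|\psi\|^2\le(1+1/t)\,|\mathbb E[X\psi]|=|\mathbb E[Xu(X)]|\le\|u\|\le C\|\psi\|/t.\qquad∎$$

**Lemma 5 (small noise).** *For $f\in\mathcal L$ and $0<s\le1$,*
$$\mathrm{sd}\big(V_s(Z_s)-V(X)\big)\le Cs^{1/6}\sqrt d.$$

*Proof.* We first show that
$$J(s)\le Cd\,s^{-2/3}.\tag{3}$$
Suppose $f$ is isotropic. Put $b=b_s(X+\sqrt sG)$ and $Y=D_t(X'+\sqrt tG)$, where $X'$ is an independent copy of $X$ and the same $G$ is used in both.

Jensen's inequality gives $\mathbb EV_s(Y)\le\mathbb EV_s(X')\le\mathbb EV_s(Z_s)$. Convexity gives $\langle Y-Z_s,b\rangle\le V_s(Y)-V_s(Z_s)$. Hence $\mathbb E\langle Y,b\rangle\le\mathbb E\langle Z_s,b\rangle=d$. By (F1) and Lemma 4,
$$\sqrt s\,J(s)=\mathbb E\langle G,b\rangle\le\sqrt t\,d+C\sqrt{dJ(s)/t}.$$
Thus $sJ(s)/d\le2\sqrt{st}+C/t$, and $t=s^{-1/3}$ gives (3). For general $f\in\mathcal L$, change variables to isotropic position. The noise covariance becomes at least $sI/2$, so $J(s)$ is at most twice the isotropic value at $s/2$.

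Now realize $Z_r$ as $X$ plus a Brownian motion at time $r$. Its time reversal has drift $-b_r$ [19], and $\partial_rV_r=\frac12\Delta V_r-\frac12|b_r|^2$. Itô's formula for the reversed process gives, for $0<r_0<s$,
$$V_s(Z_s)-V_{r_0}(Z_{r_0})=\frac12\int_{r_0}^s|b_r(Z_r)|^2dr+M,\qquad\mathbb EM^2=\int_{r_0}^sJ(r)\,dr.$$
The integral may be of order $d$, but it is concentrated. Indeed $\nabla|b_r|^2=2(\nabla^2V_r)b_r$, so the Brascamp–Lieb variance inequality gives
$$\mathrm{Var}\,|b_r(Z_r)|^2\le4\,\mathbb E\langle(\nabla^2V_r)b_r,b_r\rangle\le4J(r)/r.$$
By Minkowski's inequality and (3), the difference above has standard deviation at most
$$\int_0^s\sqrt{J(r)/r}\,dr+\Big(\int_0^sJ(r)\,dr\Big)^{1/2}\le Cs^{1/6}\sqrt d.$$
The density $f$ is bounded, and it is continuous and positive in the interior of its support. So $V_{r_0}(Z_{r_0})\to V(X)$ almost surely as $r_0\to0$. Fatou's lemma, applied to the difference of two independent copies, completes the proof. ∎

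**Lemma 6 (net).** *For $0<\delta<1/2$, the class $\mathcal L$ has a $C\delta\sqrt d$-net $\mathcal N\subset\mathcal L$ in the Wasserstein distance $\mathcal W_2$ with $\log|\mathcal N|\le d^{C/\delta^4}$.*

*Proof.* Let $f$ be isotropic and $t=\delta^{-2}$. The Gaussian transport and log-Sobolev inequalities and Lemma 4 give
$$\mathcal W_2^2(f_t,N(0,tI))\le t^2\,\mathbb E|b_t(Z_t)-Z_t/t|^2=\mathbb E|D_t(Z_t)|^2\le C\delta^2d.$$
The flow $dz/dr=\frac12b_r(z)$ transports the densities $f_r$. Since each $V_r$ is convex, the backward flow from $r=t$ to $r=\delta^2$ is a contraction. This is the Kim–Milman map, as used in [20]. Also $\mathcal W_2(f,f_{\delta^2})\le\delta\sqrt d$.

After an affine map, every $f\in\mathcal L$ is therefore within $C\delta\sqrt d$ of the law of $T(G)$ for some $(2/\delta)$-Lipschitz $T:\mathbb R^d\to\mathbb R^d$. Since $\mathbb E|\nabla T|^2\le4d/\delta^2$, truncating the Hermite expansion of $T$ at degree $k=\lceil\delta^{-4}\rceil$ costs at most $2\delta\sqrt d$ in $L^2$.

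The truncations lie in a ball of radius $C\sqrt d$ in a space of dimension at most $d(d+1)^k$. Cover this ball at scale $\delta\sqrt d$, and choose one member of $\mathcal L$ for each cell that is used. ∎

**Proof of the first part of Theorem 1.** The claim is affine invariant. By (F3) and Chebyshev's inequality, whitening with $\mathrm{poly}(d/\epsilon)$ separate samples puts $f$ in $\mathcal L$ with probability $1-\epsilon/2$.

For $\mu,\nu\in\mathcal L$, let $L(\mu,\nu)=\mathbb E|X-D^\nu(X+\sqrt sG)|^2$ with $X\sim\mu$. Since $D^\mu$ is the posterior mean,
$$L(\mu,\nu)-L(\mu,\mu)=s^2\,\mathbb E|\nabla V_s^\nu-\nabla V_s^\mu|^2(X+\sqrt sG)\ge0,\tag{4}$$
and $L(\mu,\mu)\le sd$. By (F1), $0\preceq\nabla D^\nu\preceq I$. Hence $x\mapsto x-D^\nu(x+\sqrt sG)$ is 1-Lipschitz, and $\sqrt L$ is 1-Lipschitz in $\mu$ for $\mathcal W_2$. With $w=\mathcal W_2(f,\nu)$,
$$\sqrt{L(f,\nu)}\le\sqrt{L(\nu,\nu)}+w\le\sqrt{L(\nu,f)}+w\le\sqrt{L(f,f)}+2w.$$
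So some $\nu\in\mathcal N$ has excess loss at most $C\delta d$.

Each sample loss has variance at most $Cd^2$, by the same Lipschitz property and (F3). With $n\ge C\delta^{-2}\log(|\mathcal N|/\epsilon)$, all median-of-means estimates are therefore accurate to $\delta d$ with probability $1-\epsilon/2$. Then $\hat\nu$ has excess loss at most $C\delta d$.

By (4) and (F2), $\mathrm{Var}(V_s^{\hat\nu}-V_s)(Z_s)\le C\delta d/s^2$. Conditioning on $X$ reduces variance, so Lemma 5 gives
$$\mathrm{sd}(W(X)-V(X))\le C\big(\sqrt\delta/s+s^{1/6}\big)\sqrt d.$$
Take $s=(c\epsilon)^6$ and $\delta=(c\epsilon)^{14}$. Lemma 3 and $\sigma\le\sqrt d$ give the bound on the error. ∎

### 3.2 Efficient statistics

In Lemmas 7 and 8 we assume $\kappa I\preceq\nabla^2V\preceq\beta I$ with $\kappa\le1\le\beta$. Norms are taken under $f$, and $\mathcal E_j(u)=\min_{P\in\mathcal P_k}\|\nabla^j(u-P)\|^2$.

**Lemma 7 (approximation).**

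*(i) If $0\le j\le k$ and $\nabla^ju\in H^1(f)$, then $\mathcal E_j(u)\le\mathcal E_{j+1}(u)/(\kappa(k+1-j))$.*

*(ii) If $e\in H^1(f)$, $k\ge1$ and $\nabla e\perp\nabla\mathcal P_k$, then $\mathrm{Var}\,e\le\|\nabla e\|^2/(\kappa k)$.*

*Proof.* Mollifying $V$ preserves the Hessian bounds and changes $f$ by a uniform factor $1+o(1)$. The polynomial projections converge, so we may assume $V$ is smooth. Call a tensor field *compatible* if it lies in $H^1(f)$ and both it and its gradient are symmetric.

*Claim.* For each symmetric, mean-zero $L^2$ field $T$ of order $r$, there is a compatible $T'$ of order $r+1$ such that
$$\langle T',\nabla S\rangle=\langle T,S\rangle\ \text{ for all compatible }S,\qquad\|\nabla T'\|^2+\kappa\|T'\|^2\le\|T\|^2.\tag{5}$$

Let $\Pi$ symmetrize the last $r+1$ indices, and let $Q=\Pi+M(I-\Pi)$ with $M\ge1$. For a symmetric $F\in C_c^\infty$ of order $r$, put $R=Q\nabla F$. Let $\nabla^*$ be the adjoint of $\nabla$, and let $\tau$ swap the first two indices. Integration by parts gives Bochner's inequality
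$$\|\nabla^*R\|^2\ge\langle\nabla R,\tau\nabla R\rangle+\kappa\|R\|^2.$$

Write $A=\nabla^2F$ and $B=\Pi A$, so that $\tau A=A$ and $\nabla R=MA-(M-1)B$. We check that $\langle\nabla R,\tau\nabla R\rangle\ge|B|^2$ pointwise. The fully symmetric part of $A$ splits off orthogonally and contributes equally to both sides. So assume it vanishes and $r\ge1$.

The $r+2$ tensors obtained by moving the first index of $B$ to each position sum to zero and have equal pairwise inner products. Hence $\langle B,\tau B\rangle=-|B|^2/(r+1)$. Applying Cauchy–Schwarz to $|B|^2=\langle A,(B+\tau B)/2\rangle$ gives $|A|^2\ge(2+2/r)|B|^2$. Therefore
$$\langle\nabla R,\tau\nabla R\rangle=M^2|A|^2-2M(M-1)|B|^2-\frac{(M-1)^2}{r+1}|B|^2\ge|B|^2.$$
We have shown that
$$\|\nabla^*R\|^2\ge\|\nabla\Pi\nabla F\|^2+\kappa\|\Pi\nabla F\|^2+\kappa M^2\|(I-\Pi)\nabla F\|^2.\tag{6}$$

The fields $\nabla^*R$ are dense among symmetric mean-zero fields. Indeed, a symmetric $L^2$ field $Y$ orthogonal to them solves the elliptic system $\nabla^*Q\nabla Y=0$, so it is smooth. Testing against $\chi^2Y$ for a cutoff $\chi$ gives $\|\nabla(\chi Y)\|^2\le M\|\nabla\chi\otimes Y\|^2$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $Y$ is constant.

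Choose $F_M$ with $\|\nabla^*R_M-T\|\le1/M$. By (6), a subsequence of $\Pi\nabla F_M$ has a weak limit $T'$ in $H^1(f)$, and $(I-\Pi)\nabla F_M\to0$. Thus $T'$ is symmetric and a limit of gradients, so it is compatible. For compatible $S$ we have $\langle\nabla^*R_M,S\rangle=\langle\Pi\nabla F_M,\nabla S\rangle$. Passing to the limit proves (5).

(i) Let $T_j=\nabla^j(u-P)$ for the best $P$, and assume $T_j\ne0$. Put $T_{l+1}=T_l'$ for $j\le l\le k$. This is legitimate: by induction $T_l\perp\nabla^l\mathcal P_k$, so $T_l$ has mean zero for $l\le k$.

Let $N_l=\|T_l\|^2$. By (5), $N_l=\langle T_{l+1},\nabla T_l\rangle$. So all $N_l$ are positive and $\|\nabla T_l\|^2\ge N_l^2/N_{l+1}$. Using (5) again,
$$\frac{N_{l-1}}{N_l}\ge\frac{N_l}{N_{l+1}}+\kappa\quad(j<l\le k),\qquad\frac{N_k}{N_{k+1}}\ge\kappa.$$
Hence $N_{j+1}\le N_j/(\kappa(k+1-j))$. For every $P'\in\mathcal P_k$ we have $N_j=\langle T_{j+1},\nabla^{j+1}(u-P')\rangle$. Cauchy–Schwarz proves (i).

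(ii) This is the Aubin–Nitsche duality argument. Center $e$ and apply (5) to $T=e$, obtaining $T'=\nabla u$ with $\|\nabla^2u\|\le\|e\|$. By orthogonality and (i),
$$\|e\|^2=\langle\nabla u,\nabla e\rangle\le\mathcal E_1(u)^{1/2}\|\nabla e\|\le\|e\|\,\|\nabla e\|/\sqrt{\kappa k}.\qquad∎$$

**Lemma 8 (score matching).** *Let $0<\zeta<1$ and $n\ge(\beta d^k/\zeta)^C$. With probability $1-\zeta$,*
$$\|\nabla(\hat P_0-V)\|^2\le\mathcal E_1(V)+\zeta,\qquad\mathrm{sd}(\hat P_0-V)\le\frac{\beta\sqrt d}{\kappa k}+\sqrt{\zeta/\kappa}.$$

*Proof.* Choose a basis $q_i$ of $\mathcal P_k$ modulo constants with orthonormal gradients. The minimizer solves $\hat A\theta=\hat c$, where $\hat A_{ij}$ and $\hat c_i$ are the sample means of $\langle\nabla q_i,\nabla q_j\rangle$ and $\Delta q_i$. We have $\mathbb E\hat A=I$ and $\mathbb E\hat c_i=\langle\nabla V,\nabla q_i\rangle$. So $\mathbb E\hat c$ is the coefficient vector of the polynomial $P^*$ attaining $\mathcal E_1(V)$, and $|\mathbb E\hat c|^2\le\mathbb E\Delta V\le\beta d$.

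By (F3), $\langle\nabla q_i,\nabla q_j\rangle$ has variance at most $C^k$. For $q\in\mathcal P_k$, integration by parts, (F3) and $\|\partial_aV\|^2\le\beta$ give
$$\|\partial_aq\|^2\le\|q\|\,\|\partial_a^2q\|+C^k\sqrt\beta\,\|q\|\,\|\partial_aq\|.$$
Induction on the degree yields $\|\partial_aq\|\le C^k\sqrt\beta\|q\|$ with a larger $C$. Hence $\mathrm{Var}\,\Delta q_i\le C^k\beta d$. Chebyshev's inequality for $\hat A$ and $\hat c$ now gives $\|\nabla(\hat P_0-P^*)\|^2\le\zeta$ with probability $1-\zeta$. This proves the first bound.

Lemma 7 gives $\mathcal E_1(V)\le\beta^2d/(\kappa k)$ and $\mathrm{Var}(V-P^*)\le\mathcal E_1(V)/(\kappa k)$. The Poincaré inequality for $\hat P_0-P^*$ completes the proof. ∎

**Proof of the second part of Theorem 1.** After whitening, $(\kappa/3)I\preceq\nabla^2V_s\preceq I/s$. Apply Lemma 8 to $f_s$ with $s=(c\epsilon)^6$, $k=\lceil C/(\kappa\epsilon^7)\rceil$ and $\zeta=c\kappa\epsilon^2$. Then conclude with Lemmas 5 and 3 as before. ∎

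From here on, constants may depend on the fixed parameters of Theorem 2.

**Lemma 9 (likelihood).** *Let $f\in\mathcal F_\beta$, $k\ge3$ and $n\ge d^{Ck}$. Then*
$$\mathbb E\int\ell=1,\qquad\mathbb E\log\frac{f(X)}{\ell(X)}\le Cd/k^2.$$

*Proof.* Multiply (2) by the forward transition densities $N(z_j;z_{j-1},hI)$, with $z_0=x$. The result is $\varphi(z_m)\prod_jN(z_{j-1};z_j-h\hat b_j(z_j),hI)$, which integrates to one. This proves the first claim.

Let $e_j=\mathbb E|\hat b_j-b_{jh}|^2(Z_{jh})$. By (F1),
$$\mathbb E\log\ell(X)=\mathbb E\log\varphi(Z_{k^2})+\frac h2\sum_{j=1}^m\big(J(jh)-e_j\big).$$
Since $\mathbb E|X-x_1|^2\le2d$ and $H(f_{k^2})\ge H(N(0,k^2I))$, the first term is at least $-H(f_{k^2})-d/k^2$. Since $J$ is nonincreasing and $J(0)\le\beta d$,
$$H(f_{k^2})-H(f)\le\frac h2\Big(\beta d+\sum_{j=1}^mJ(jh)\Big).$$
Together these give
$$\mathbb E\log(f/\ell)(X)\le Cd/k^2+\frac h2\sum_je_j.\tag{7}$$

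To bound $e_j$, note that $b_s(z)=\mathbb E_\pi\nabla V$, where $\pi$ is the law of $X$ given $Z_s=z$. Also $\nabla^2V_s\preceq\mathbb E_\pi\nabla^2V\preceq\beta I$. The law $\pi$ has Poincaré constant at most $\theta=s/(1+s)$, and moving $z$ by $sy$ tilts $\pi$ by $e^{\langle y,x\rangle}$. Hence $\nabla^3b_s=s^{-3}\mathbb E_\pi[A\otimes\nabla V]$, where
$$A(x)=\nabla_y^3\big(e^{\langle y,x\rangle}/\mathbb E_\pi e^{\langle y,\cdot\rangle}\big)\big|_{y=0}$$
is the third Appell tensor, as in [15].

For a symmetric tensor $S$, the polynomial $\langle S,A\rangle$ and its first two derivatives have mean zero under $\pi$, and its third derivative is $6S$. Its variance is therefore at most $36\theta^3|S|^2$. The variances of the coordinates of $\nabla V$ sum to at most $\theta\beta^2d$. By Cauchy–Schwarz,
$$|\nabla^4V_s|^2\le36\beta^2d\,s^{-2}(1+s)^{-4}.$$

Apply Lemma 7(i) under $f_s$ with $\kappa=1/(1+s)$, once if $s\le1/k$ and three times otherwise. This gives
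$$\mathcal E_1(V_s)\le C(d/k)\min\{1,(ks)^{-2}\}.$$
Now use Lemma 8 with $\zeta=d^{-2}k^{-8}$. Since $\mathbb E|b_s(Z_s)|^4\le\mathbb E|\nabla V(X)|^4\le Cd^2$, the projection in $\hat b_j$ and the failure event each cost $O(k^{-4})$. Thus $e_j\le2\mathcal E_1(V_{jh})+Ck^{-4}$. Summing in (7) proves the lemma. ∎

**Proof of the upper bounds in Theorem 2.**

(a) Put $Y=\langle X-\mathbb EX,\nabla V(X)\rangle-d$. Integration by parts gives $\mathbb EY=0$, $\mathbb E[YV(X)]=d$ and $\mathbb EY^2\le(1+\beta)d$. Hence $\sigma^2\ge d/(1+\beta)$. Apply Lemmas 8 and 3 with $s=0$, $k=\lceil C/\epsilon\rceil$ and $\zeta=c\epsilon$.

(b) Choose $v$ with $\mathbb P(V(X)\le v)=1-\alpha-\epsilon/8$. The MV set contains mass $\epsilon/8$ on which $f\le e^{-v}$, so its volume is at least $\epsilon e^v/8$. By Lemma 3, we can take $t=c\sqrt d$ with $\mathbb P(v-2t<V(X)\le v)\le\epsilon/8$.

Let $W=-\log\ell$ with $k=\lceil Cd^{1/4}\rceil$. Lemma 9 gives $\mathbb Ee^{(V-W)(X)}=1$, and hence $\mathbb E(W-V)_+(X)\le1+Cd/k^2$. Choose the constant in $k$ large. By Markov's inequality, with probability $0.98$ we have both $\int\ell\le100$ and $\mathbb P((W-V)(X)>t\mid\ell)\le\epsilon/4$.

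On this event, $\{W\le v-t\}$ has mass at least $1-\alpha-\epsilon/2$ and volume at most $100e^{v-t}\le\epsilon e^v/8$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$ the set $\{\hat p>\alpha+3\epsilon/4\}$ is contained in it and has mass at least $1-\alpha-\epsilon$.

(c) Let $q=\ell/\int\ell$, and let $\tau$ be its total variation distance from $f$. Lemma 9 and the inequalities of Jensen and Pinsker give $\mathbb E\tau\le C\sqrt d/k$.

Use $W=\log(f_1/\ell)$, breaking ties by independent uniform labels. Given the data, the detector is a likelihood ratio test of $q$ against $f_1$. It is therefore most powerful for its size under $q$. Its size $\hat\alpha$ under $f$ is a uniform order statistic, with $\mathbb E\hat\alpha\le\alpha$ and $\mathbb E|\hat\alpha-\alpha|\le C/\sqrt n$.

Let $\phi^*$ be the Neyman–Pearson test for $f$, and put $\lambda=\min\{1,(\hat\alpha-\tau)_+/(\alpha+\tau)\}$. Under $q$, the size of $\lambda\phi^*$ is at most that of the detector. So the power lost is at most
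$$1-\lambda\le(2\tau+|\hat\alpha-\alpha|)/\alpha.$$
Take $k=\lceil C\sqrt d\rceil$. ∎

## 4 Theory: Lower Bounds

We hide a random perturbation inside the standard Gaussian density $\gamma$. All three tasks are invariant under dilation. We may therefore use any $f\propto\gamma e^{-\tilde U}$ with $\nabla\tilde U$ $\lambda$-Lipschitz, where $\lambda=\min\{1/20,(\beta-1)/(\beta+1)\}$. The perturbation is a spherical spin glass, analyzed by the standard second-moment comparison with a planted model.

**Lemma 10.** *There is $c_0>0$ with the following property. Let $100\le k\le\sqrt d$, $a=c_0\sqrt d/k$ and $n+3\le d^{k/40}$. There is a random density $f=\gamma e^{-\tilde U}/Z$ of the above form with $\log Z-a^2/2\to0$ in probability.*

*Moreover, draw the $n$ data points and three further points $y_1,y_2,y_3$ from $f$, and put $N_i=-(\tilde U(y_i)+a^2)/a$. Up to total variation $O(d^{-2})$, the $n+3$ points and the $N_i$ are independent standard Gaussians.*

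*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero below $1/4$ and one above $1/2$. With $\Xi$ a standard Gaussian tensor of order $k$, put
$$\Phi(x)=\chi(|x|/\sqrt d)\,(x/|x|)^{\otimes k},\qquad U(x)=a\langle\Xi,\Phi(x)\rangle,\qquad\rho(x,y)=\langle\Phi(x),\Phi(y)\rangle.$$

*Step 1: regular points.* Along a line, $x/|x|$ moves on a great circle. On the support of $\Phi$, the $j$-th derivative of its angle is $O(d^{-j/2})$. The $k$-th tensor power of a great circle has inner products $\cos^k(\theta-\theta')$, so its $j$-th derivative has norm $O(k^{j/2})$. Hence, with $r=\sqrt{d/k}$, the $j$-th derivative of $\Phi$ has operator norm at most $Cr^{-j}$ for $j\le3$.

Fix $x$. For $w=rtv$ with $t>0$ and $|v|=1$, let
$$\Gamma(t,v)=\big(\Phi(x+w)-\Phi(x)-D\Phi(x)w\big)/|w|^2.$$
Use Taylor's formula for $t\le1$ and the first-derivative bound for $t\ge1$. They show that $|\Gamma|$ and its derivative in $v$ are at most $Cr^{-2}$, and that $|\partial_t\Gamma|\le Cr^{-2}(1+t)^{-2}$. So $\Gamma$ is $Cr^{-2}$-Lipschitz in $(t/(1+t),v)$.

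The Sudakov–Fernique inequality and Gaussian concentration give $\sup|\langle\Xi,\Gamma\rangle|\le Ck/\sqrt d$ with probability $1-e^{-d}$. For small $c_0$, it follows that with this probability $x$ is *regular*, meaning that
$$|U(x+w)-U(x)-\langle\nabla U(x),w\rangle|\le\lambda|w|^2/2\quad\text{for all }w.$$

*Step 2: extension.* Le Gruyer's theorem [21] concerns affine functions $L_x$ indexed by a subset of $\mathbb R^d$. Suppose that
$$|L_x(z)-L_y(z)|\le\tfrac\lambda2\big(|z-x|^2+|z-y|^2\big)\quad\text{for all }x,y,z.$$
Then some function with $\lambda$-Lipschitz gradient has tangent $L_x$ at each such $x$.

The tangents of $U$ at regular points satisfy this condition. Let $\tilde U$ be the extension, chosen measurably by the explicit formula in [22]. If the origin is not regular, put $\tilde U=0$ instead. In both cases $|\tilde U(x)|\le\lambda|x|^2/2$.

*Step 3: normalization.* Let $O=\{|x|\ge\sqrt d/2\}$. Let $\mathcal R$ be the set of regular points in $O$, taken to be empty if the origin is not regular. Then $\tilde U=U$ on $\mathcal R$, and $\mathbb E\gamma(\mathcal R^c)\le e^{-0.3d}$ for large $d$. By Cauchy–Schwarz,
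$$\mathbb E\int_{\mathcal R^c}(e^{-\tilde U}+e^{-U})\,d\gamma\le e^{-cd}.\tag{8}$$
Let $u$ be the cosine of the angle between two independent standard Gaussian points. Then $|\rho|\le|u|^k$, $\mathbb Eu^{2k}\le(k/d)^k$ and $\mathbb Ee^{du^2/4}\le\sqrt2$. Hence
$$\omega:=\mathbb E_{\gamma\otimes\gamma}\big[a^2|\rho|e^{a^2|\rho|}\big]\le Cd^{1-k/4}.$$
The variable $\int_Oe^{-U-a^2/2}d\gamma$ has mean $\gamma(O)$ and variance at most $\omega$. With (8), this gives
$$\mathbb E|Ze^{-a^2/2}-1|\le Cd^{1/2-k/8}.\tag{9}$$

*Step 4: planting.* Denote all $n+3$ points by $x_i$, and let $\mathbf P$ be their joint law with $\Xi$. Under a second law $\mathbf Q$, let the points be independent with law $\gamma$, and given the points let $\Xi\sim N(-a\sum_i\Phi(x_i),I)$. When all points lie in $\mathcal R$,
$$\frac{d\mathbf Q}{d\mathbf P}=(Ze^{-a^2/2})^{n+3}\exp\Big(-a^2\sum_{i<j}\rho(x_i,x_j)\Big).$$

By (9), $|Ze^{-a^2/2}-1|\le d^{-k/16}$ except with $\mathbf P$-probability $O(d^{-2})$. Restrict to this event. By (8), some point lies outside $\mathcal R$ with probability at most $2(n+3)e^{-cd}$. Restricted further to all points lying in $\mathcal R$, each $a^2|\rho(x_i,x_j)|$ has expectation at most $4\omega$. By Markov's inequality, $a^2\sum_{i<j}|\rho(x_i,x_j)|\le d^{-2}$ except with probability $O(d^{-2})$.

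So the ratio is $1+O(d^{-2})$ with $\mathbf P$-probability $1-O(d^{-2})$, and the two laws are $O(d^{-2})$ apart in total variation.

Under $\mathbf Q$, given the points, the $U(y_i)$ are jointly Gaussian. When the points lie in $O$ and satisfy the last bound, the means are $-a^2+O(d^{-2})$ and the covariance is $a^2I+O(d^{-2})$. Since $a\ge c_0$, the lemma follows. ∎

**Proof of the lower bounds in Theorem 2.** It suffices to show that every procedure fails on average over the random $f$.

(a) Put $\theta_i=|y_i|^2/2-aN_i$, which equals $V(y_i)$ up to a common constant. Let $\Psi$ be the survival function of $\theta_i$ in the independent Gaussian model. Given $f$ and $y_1$, the points $y_2,y_3$ are independent. Hence
$$\mathbb E\big(p(y_1)-\Psi(\theta_1)\big)^2=\mathbb E\prod_{i=2,3}\big(\mathbb 1\{\theta_i\ge\theta_1\}-\Psi(\theta_1)\big)=O(d^{-2}),$$
because the last expectation vanishes in the independent model.

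Since $a\le\sqrt d$, we have $|\Psi'|\ge c/\sqrt d$ within distance $2\sqrt d$ of $d/2$. With constant probability, $|y_1|^2/2$ is within $\sqrt d$ of $d/2$. In that case the values of $\Psi(\theta_1)$ for $N_1\in[\frac12,1]$ and for $N_1\in[-1,-\frac12]$ are at least $ca/\sqrt d$ apart.

In the independent model, $\hat p(y_1)$ is independent of $N_1$ given $y_1$. So every score has error at least $ca/\sqrt d-O(1/d)\ge c'/k$. Take $k=\lfloor c'/(2\epsilon)\rfloor$.

(b) Take $k=\lfloor c_0d^{1/4}/\sqrt L\rfloor$, so that $a^2\ge L\sqrt d$. Write $o_L(1)$ for quantities that vanish as $d\to\infty$ and then $L\to\infty$. By Lemma 10,
$$\log(f/\gamma)(y_1)=a^2/2+aN_1+o(1)\tag{10}$$
in probability. Under $\gamma$, the variable $-\log\gamma$ has mean $H=H(\gamma)$ and variance $d/2$. Hence $V(y_1)\le H-a^2/4$ with probability $1-o_L(1)$. By Markov's inequality, the MV set has volume at most $e^{H-a^2/4}$ with probability $1-o_L(1)$.

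Any set of that volume has Gaussian measure at most
$$\gamma\{-\log\gamma\le H-a^2/8\}+e^{-a^2/8}=o_L(1).$$
The point $y_1$ is nearly Gaussian and independent of the data. So the probability that a learned set is this small and contains $y_1$ is $o_L(1)$. A successful procedure would make this probability at least $0.9(1-\alpha-\epsilon)-o_L(1)$. This is impossible for a large constant $L$.

(c) Take $f_1=\gamma$ and $k=\lfloor c_0\sqrt d/L\rfloor$, so that $a\ge L$. Consider the test that knows $f$ and declares an anomaly when $f\le e^{a^2/4}\gamma$. Its miss probability is at most $e^{-a^2/4}$. By (10), its average false alarm probability is $o_L(1)$. So the optimal power at level $\alpha$ is $1-o_L(1)$ on average.

By Lemma 10, the joint law of the data and the test point is the same under both hypotheses, up to $O(d^{-2})$. Every learned test of level $\alpha$ therefore has average power at most $\alpha+O(d^{-2})$. The gap exceeds $\epsilon$ for a large constant $L$. ∎

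## 5 Conclusion

For log-concave data with varentropy of order $d$, the p-value of [1] can be estimated from polynomially many samples without any smoothness. A rank ignores additive constants, so it needs only the fluctuations of the log-density, and only to accuracy $\epsilon\sqrt d$.

Optimal detection needs more. In the well-conditioned class, $d^{\Theta(k)}$ samples leave a hidden fluctuation of size $a\asymp\sqrt d/k$. It affects ranks when $a\gtrsim\sqrt d$, MV sets when $a^2\gtrsim\sqrt d$, and power when $a\gtrsim1$. These thresholds give the three exponents of Theorem 2.

Our p-value guarantees are averages over nominal test points and are not uniform in $\eta$. We leave open whether the first part of Theorem 1 can be achieved in polynomial time, and what its optimal exponent is.
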